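# A SHORT PROOF OF THE UNBIASED CONTRASTIVE DIVERGENCE THEOREM FOR ENERGY-BASED LATENT VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased contrastive divergence trains energy-based latent variable models with a gradient estimate built from two coupled Gibbs chains. It is justified by a theorem of Qiu, Zhang and Wang: under drift and minorization conditions the estimate is unbiased, and its second moment and expected stopping time are bounded uniformly in the parameter. The original proof draws on separate theorems about meeting times, geometric ergodicity, and debiasing. In this article we deduce all three conclusions from one inequality for a single step of the algorithm, and that inequality takes one line of algebra. The argument quotes no convergence theorem for Markov chains, gives explicit constants, and needs slightly less than the original assumptions.

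## 1 Introduction

An energy-based latent variable model describes a visible vector $v\in\mathbb V$ and a hidden vector $h\in\mathbb H$ through a joint density

$$p(v,h;\theta)=Z(\theta)^{-1}\exp\{-E(v,h;\theta)\},\qquad \theta\in\Theta. \tag{1}$$

The restricted Boltzmann machine (RBM) is the best-known example. The likelihood gradient of such a model contains an expectation under (1) that is usually intractable. Contrastive divergence (Hinton, 2002) replaces it by the outcome of a few Gibbs steps, at the price of a bias.

Building on Glynn & Rhee (2014) and Jacob et al. (2020), Qiu et al. (2020) removed this bias by running a second Gibbs chain until it meets the first. Their method is called unbiased contrastive divergence (UCD). Their main theorem says that the UCD gradient has the correct mean, a bounded second moment, and a bounded expected stopping time, uniformly in $\theta$.

Their proof controls separately the probability that the chains have not met and the size of the gradient along each chain. Each task calls on a substantial external theorem, and Hölder's inequality then joins the two bounds. In this article we follow a single quantity that dominates both the meeting indicator and the squared gradient difference. It is the weighted distance of Hairer & Mattingly (2011), evaluated on the pair of chains that UCD simulates. With a linearization adapted from Cañizo & Mischler (2021), its contraction reduces to the cancellation of two constants. The resulting proof has three main features:

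- It is self-contained. Beyond conditioning, it uses only the triangle inequality in $L^2$ and geometric series.
- One inequality gives the stopping time, the second moment, and the mean. Uniformity in $\theta$ can be read off the constants.
- It proves the full theorem without using irreducibility or aperiodicity, and it needs the moment exponent $2$ in place of $2+c$.

The complete proof is in Appendices A.1–A.3, and Section 5 compares it with earlier arguments.

## 2 A Brief Review of Unbiased Contrastive Divergence

We work in the setting of Qiu et al. (2020). The sets $\mathbb V$ and $\mathbb H$ lie in Euclidean spaces, and integrals are sums in the discrete case. Write $x=(v,h)$, and let $\mathcal M$ be the distribution (1). The energy is continuously differentiable in $\theta$, with gradient $f(x)=\partial E(v,h;\theta)/\partial\theta$. We usually suppress $\theta$. For a random vector $X$ we write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm.

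As in that paper, the setting includes the usual formula for the gradient of the log-likelihood $\ell(\theta;v)=\log\int p(v,h;\theta)\,\mathrm dh$, obtained by differentiating under the integral sign (see Fischer & Igel, 2014):

$$\frac{\partial\ell(\theta;v)}{\partial\theta}=-\mathbb E_{h\sim p(\cdot|v)}f(v,h)+\mathbb E_{\mathcal M}f. \tag{2}$$

A Gibbs step from $x=(v,h)$ draws a visible vector $u\sim p(\cdot|h)$ and then a hidden vector $z\sim p(\cdot|u)$. We denote the law of $(u,z)$ by $\mathcal T(\cdot|x)$. Both draws use conditional distributions of $\mathcal M$, so the step preserves $\mathcal M$. UCD advances two states together by the following maximal coupling.

> **Algorithm 1** One coupled Gibbs step (the loop body of Algorithm 1 in Qiu et al., 2020)
>
> **Input:** States $x=(v,h)$ and $y=(v',h')$. Put $a=p(\cdot|h)$ and $a'=p(\cdot|h')$.
>
> **Output:** New states $(X',Y')$.
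>
> 1. Draw $u\sim a$, $z\sim p(\cdot|u)$, and $U\sim\mathsf{Uniform}(0,1)$. Set $X'=(u,z)$.
> 2. If $U\le a'(u)/a(u)$, set $Y'=X'$.
> 3. Otherwise, draw $u'\sim a'$, $z'\sim p(\cdot|u')$, and $U'\sim\mathsf{Uniform}(0,1)$ repeatedly until $U'>a(u')/a'(u')$. Set $Y'=(u',z')$.

We use only the following standard property of this step.

**Lemma 1.** *The output satisfies $X'\sim\mathcal T(\cdot|x)$, $Y'\sim\mathcal T(\cdot|y)$, and $P(X'=Y')\ge\int\min(a,a')$. In particular, $X'=Y'$ almost surely if $x=y$.*

Let $v$ be one of the data points $v_1,\dots,v_n$. UCD draws $h_0\sim p(\cdot|v)$, sets $\xi_0=\eta_0=(v,h_0)$, and draws $\xi_1\sim\mathcal T(\cdot|\xi_0)$. For $t\ge1$ it obtains $(\xi_{t+1},\eta_t)$ from $(\xi_t,\eta_{t-1})$ by Algorithm 1. The stopping time is $\tau=\inf\{t\ge2:\xi_t=\eta_{t-1}\}$. For a fixed integer $k\ge0$, the gradient estimate is

$$\tilde g(\theta)=-\mathbb E_{h\sim p(\cdot|v)}f(v,h)+\tilde g_2(\theta),\qquad \tilde g_2(\theta)=f(\xi_k)+\sum_{t=k+1}^{\tau-1}\{f(\xi_t)-f(\eta_{t-1})\}. \tag{3}$$

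Testing for a meeting at $t=1$ as well would only decrease $\tau$ and would leave (3) unchanged.

In training iteration $i$, this construction is run with fresh randomness at the current parameter $\theta_i\in\Theta$ and a randomly chosen data point. Its stopping time is denoted by $\tau_i$.

## 3 The Unbiased Contrastive Divergence Theorem

### 3.1 Drift and Minorization

The hypotheses are those of Qiu et al. (2020). The functions $r,l,q$ and all constants below are independent of $\theta$, and each inequality is required for every $\theta\in\Theta$.

**Assumption 1.** *(Drift) For some functions $r:\mathbb V\to[1,\infty)$, $l:\mathbb H\to[1,\infty)$ and positive constants $\gamma_1,\gamma_2,L_1,L_2,c,D$ with $\gamma_1\gamma_2<1$, we have, for all $v$ and $h$,*

$$\mathbb E_{u\sim p(\cdot|h)}\,r(u)\le\gamma_1l(h)+L_1,\qquad \mathbb E_{z\sim p(\cdot|v)}\,l(z)\le\gamma_2r(v)+L_2,$$

$$|f(v,h)|^{2+c}\le l(h),\qquad \mathbb E_{\mathcal M}\,l\le D.$$

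We abbreviate $\gamma=\gamma_1\gamma_2$ and $b=\gamma_2L_1+L_2$, and write $l(x)=l(h)$ for $x=(v,h)$.

**Assumption 2.** *(Minorization) For some $d>2b/(1-\gamma)$, some $\varepsilon>0$, and some probability density $q$ on $\mathbb V$, we have $p(\cdot|h)\ge\varepsilon q(\cdot)$ whenever $l(h)\le d$.*

### 3.2 Contraction of the Coupled Chains

Define

$$A=\frac{2b}{\varepsilon},\qquad \lambda=\gamma+\frac{2b}{d},\qquad \rho=\frac{A+\lambda}{A+1}.$$

The condition on $d$ says exactly that $\lambda<1$, so $\rho<1$. We measure the discrepancy between two states by

$$\Phi(x,y)=\{A+l(x)+l(y)\}\,\mathbf 1\{x\ne y\}.$$

**Lemma 2.** *Under Assumptions 1 and 2, one coupled step from any pair $(x,y)$ satisfies*

$$\mathbb E\,\Phi(X',Y')\le\rho\,\Phi(x,y). \tag{4}$$

The choice of $A$ has a simple explanation. The drift bounds for the two chains add a constant $2b$, while a meeting with probability $\varepsilon$ removes $A\varepsilon$. We make these amounts equal.

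### 3.3 Unbiasedness, Second Moment, and Stopping Time

The function $\Phi$ dominates both $\mathbf 1\{x\ne y\}$ and $\frac12|f(x)-f(y)|^2$, so (4) controls the length of the sum in (3) together with its terms. Put

$$B=\max\Big\{\frac{b}{1-\gamma},\ \gamma_2\max_{j\le n}r(v_j)+L_2,\ D\Big\},\qquad C=A+2B.$$

The following is Theorem 1 of Qiu et al. (2020), with explicit constants.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\theta\in\Theta$, every data point $v$, and every iteration $i$,*

$$\mathbb E\,\tilde g(\theta)=\frac{\partial\ell(\theta;v)}{\partial\theta},\qquad \mathbb E|\tilde g_2(\theta)|^2\le D_1,\qquad \mathbb E\,\tau_i\le D_2,$$

*where*

$$D_1=\left(\sqrt B+\frac{\sqrt{2C}\,\rho^{k/2}}{1-\sqrt\rho}\right)^2,\qquad D_2=2+\frac{C}{1-\rho}.$$

*The same conclusions hold if $c=0$ is allowed in Assumption 1.*

The original pseudocode also accepts a cap $T_{\max}$ at which a meeting is forced. The theorem, like its original proof, concerns the uncapped algorithm. A finite cap generally introduces a bias, which we bound at the end of Appendix A.3.

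## 4 Application to Restricted Boltzmann Machines

For binary RBMs, Qiu et al. (2020, Algorithm 3) give a second coupling. It begins with the same draw $u\sim a$ and the same test as Algorithm 1. If the test succeeds, both chains receive the visible vector $u$. If it fails, $u$ is discarded and each chain runs a rejection loop for its visible vector: the second chain as in step 3, and the first with $a$ and $a'$ interchanged. The two proposals in each round share their uniform variates. In either case, both hidden vectors are then generated by comparing one fresh uniform vector with their respective conditional means.

Our proof sees the coupling only through Lemma 1, so it covers this variant as well. The first assertion below is Corollary 2 of Qiu et al. (2020).

**Corollary 1.** *If $\mathbb V\times\mathbb H$ is finite and $\Theta$ is compact, then the hypotheses of Theorem 1 hold. For a binary RBM with compact $\Theta$, its conclusions also hold for the coupling just described, with the same constants.*

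## 5 Related Work

In this section we separate what is borrowed from what is simplified. The algorithm and the theorem are due to Qiu et al. (2020). The telescoping estimator is due to Glynn & Rhee (2014), and the form used here to Jacob et al. (2020).

The only written proof of Theorem 1 that we know is the original one. It imports four results:

- a drift lemma for Gibbs samplers (Johnson & Burbank, 2015, Lemma 2);
- a tail bound for meeting times (Jacob et al., 2020, Proposition 3.4), whose proof adapts Douc et al. (2004);
- geometric ergodicity (Rosenthal, 1995, Theorem 12), used in a form that covers unbounded functions;
- the general unbiasedness result of Jacob et al. (2020, Proposition 3.1).

It then obtains the second moment from Hölder's inequality and a double series. We invoke none of these four results and need neither of the last two steps. Middleton et al. (2020) and Douc et al. (2022) allow heavier tails for the meeting time, but their variance bounds still combine a meeting-time hypothesis with a moment of order greater than two.

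The work closest to Lemma 2 concerns Harris' ergodic theorem. Up to scaling, $\Phi$ is the metric of Hairer & Mattingly (2011), and (4) is a coupling version of their contraction theorem. They identify two norms and then prove contraction separately in two regions, with an auxiliary parameter for each. Cañizo & Mischler (2021), in the alternative proof of their Theorem 3.2, replace the local coupling condition by a globally valid linear bound and examine the eigenvalues of a $2\times2$ recursion for norms of signed measures. Our inequality (6) is a pointwise version of their bound, and a weight analogous to $A$ appears in their Lemma 4.3. Both papers state their results for marginal laws, whereas $\tau$ depends on the joint law. Applying these ideas directly to the simulated pair removes the norm comparison, the signed measures, and the matrix, and leaves nothing to transfer back to the algorithm.

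That a contracting coupling yields an unbiased estimator of finite variance is also known; see Glynn & Rhee (2014), Agapiou et al. (2018), and especially Papp & Power (2026). The last paper takes contractivity as its working hypothesis and gives sharp bounds for general lags and time averages. In its terminology, (4) is order-two contractivity for the metric $\sqrt\Phi$. The shortest alternative proof that we can assemble from the literature would establish one of the Harris theorems above, adapt it to the coupling, and then follow Propositions 2.9, 2.10, and 2.12 of Papp & Power. Here Appendix A.2 replaces the first two stages, and a standard summation in $L^2$ replaces the third. We claim no new general principle. Our contribution is the reduction of the whole theorem to the calculation (7).

## 6 Discussion

The three guarantees for UCD follow from the geometric decay of one expectation. Keeping the weight $l$ and the indicator that the chains differ inside the same expectation avoids Hölder's inequality, which is why the extra moment $c$ can be dropped. Starting one chain from $\mathcal M$ in the same estimate identifies the mean, so no separate ergodic theorem is needed.

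The constants were chosen to keep the proof short. They deteriorate when $\varepsilon$ is small, as is typical in high dimensions, and they do not explain why the specialized RBM coupling meets sooner in practice.

## References

Where an arXiv identifier is given, result numbers refer to the arXiv version.

Sergios Agapiou, Gareth O. Roberts, and Sebastian J. Vollmer. Unbiased Monte Carlo: Posterior estimation for intractable/infinite-dimensional models. *Bernoulli*, 24(3), 2018. arXiv:1411.7713.

José A. Cañizo and Stéphane Mischler. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650, 2021.

Randal Douc, Eric Moulines, and Jeffrey S. Rosenthal. Quantitative bounds on convergence of time-inhomogeneous Markov chains. *The Annals of Applied Probability*, 14(4):1643–1665, 2004.

Randal Douc, Pierre E. Jacob, Anthony Lee, and Dootika Vats. Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691, 2022.

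Asja Fischer and Christian Igel. Training restricted Boltzmann machines: An introduction. *Pattern Recognition*, 47(1):25–39, 2014.

Peter W. Glynn and Chang-han Rhee. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51(A):377–389, 2014.

Martin Hairer and Jonathan C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011. arXiv:0810.2777.

Geoffrey E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14(8):1771–1800, 2002.

Pierre E. Jacob, John O'Leary, and Yves F. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *Journal of the Royal Statistical Society, Series B*, 82(3):543–600, 2020. arXiv:1708.03625.

Alicia A. Johnson and Owen Burbank. Geometric ergodicity and scanning strategies for two-component Gibbs samplers. *Communications in Statistics – Theory and Methods*, 44(15):3125–3145, 2015.

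Lawrence Middleton, George Deligiannidis, Arnaud Doucet, and Pierre E. Jacob. Unbiased Markov chain Monte Carlo for intractable target distributions. *Electronic Journal of Statistics*, 14(2), 2020. arXiv:1807.08691.

Tamás P. Papp and Sam Power. Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272, 2026.

Yixuan Qiu, Lingsong Zhang, and Xiao Wang. Unbiased contrastive divergence algorithm for training energy-based latent variable models. In *International Conference on Learning Representations*, 2020.

Jeffrey S. Rosenthal. Minorization conditions and convergence rates for Markov chain Monte Carlo. *Journal of the American Statistical Association*, 90(430):558–566, 1995.

## A Proof of Theorems

### A.1 Lemma 1

This is the usual verification of the maximal coupling (see Jacob et al., 2020). Step 1 gives $X'\sim\mathcal T(\cdot|x)$. Let $m=\min(a,a')$ and $s=\int m$. Step 2 accepts $u$ with sub-density $m$, so $P(X'=Y')\ge s$.

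If $s<1$, step 3 is reached with probability $1-s$, and each trial accepts $u'$ with sub-density $a'-m$. The loop therefore ends almost surely, with output density $(a'-m)/(1-s)$. The visible part of $Y'$ thus has density $m+(a'-m)=a'$. If $s=1$, its density is $m$, which equals $a'$ almost everywhere. Neither test involves the hidden draws, so $Y'\sim\mathcal T(\cdot|y)$. ∎

### A.2 Lemma 2

Applying the two drift inequalities in turn gives

$$\mathbb E_{X'\sim\mathcal T(\cdot|x)}\,l(X')\le\gamma_2\{\gamma_1l(x)+L_1\}+L_2=\gamma l(x)+b. \tag{5}$$

If $x=y$, both sides of (4) vanish by Lemma 1. Let $x\ne y$ and put $W=l(x)+l(y)$. Then

$$P(X'\ne Y')\le1-\varepsilon+\varepsilon W/d. \tag{6}$$

Indeed, if $W>d$, the right side exceeds one. If $W\le d$, Assumption 2 gives $\min(a,a')\ge\varepsilon q$, so the left side is at most $1-\varepsilon$ by Lemma 1.

Now use (6), then (5) for each chain, and finally $A\varepsilon=2b$:

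$$\mathbb E\,\Phi(X',Y')\ \le\ A\Big(1-\varepsilon+\frac{\varepsilon W}{d}\Big)+\gamma W+2b\ =\ A+\lambda W\ \le\ \rho\,(A+W). \tag{7}$$

The last step holds because $(A+\lambda W)/(A+W)$ decreases in $W$ and $W\ge1$. Since $A+W=\Phi(x,y)$, this is (4). ∎

### A.3 Theorem 1

Fix $\theta$ and a data point $v$. Since $l\ge1$, Assumption 1 with any $c\ge0$ gives $|f|^2\le l$. Hence

$$\mathbf 1\{x\neq y\}\le\Phi(x,y),\qquad |f(x)-f(y)|^2\le2\Phi(x,y).$$

Suppose that $(X_t,Y_t)_{t\ge0}$ evolves by coupled steps, with $\mathbb E\,l(X_0)\le B$ and $\mathbb E\,l(Y_0)\le B$. Iterating (4) gives $\mathbb E\,\Phi(X_t,Y_t)\le C\rho^t$, and so

$$P(X_t\ne Y_t)\le C\rho^t,\qquad \|f(X_t)-f(Y_t)\|_2\le\sqrt{2C}\,\rho^{t/2}. \tag{8}$$

For the UCD chains, $\xi_t$ and $\eta_t$ have the same law, by Lemma 1 and $\xi_0=\eta_0$. Also $\mathbb E\,l(\xi_0)\le\gamma_2r(v)+L_2\le B$ and $\gamma B+b\le B$, so (5) gives $\mathbb E\,l(\xi_t)\le B$ for all $t$. In particular, (8) applies to $(X_t,Y_t)=(\xi_{t+1},\eta_t)$.

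*Stopping time.* The first bound in (8) gives

$$\mathbb E\,\tau=\sum_{t\ge0}P(\tau>t)\le2+\sum_{t\ge2}P(\xi_t\ne\eta_{t-1})\le2+\frac{C}{1-\rho}=D_2.$$

This bound is the same for every $\theta$ and every data point. Conditioning on $\theta_i$ and the chosen data point therefore gives $\mathbb E\,\tau_i\le D_2$.

*Second moment.* The chains stay together once they meet, so

$$\tilde g_2(\theta)=f(\xi_k)+\sum_{t\ge k}\{f(\xi_{t+1})-f(\eta_t)\}. \tag{9}$$

By the second bound in (8), this series converges absolutely in $L^2$, and

$$\|\tilde g_2(\theta)\|_2\le\sqrt B+\sqrt{2C}\sum_{t\ge k}\rho^{t/2}=\sqrt{D_1}.$$

*Mean.* Convergence in $L^2$ allows us to take expectations in (9) term by term. Since $\mathbb Ef(\eta_t)=\mathbb Ef(\xi_t)$, the sum telescopes to $\mathbb E\,\tilde g_2(\theta)=\lim_t\mathbb Ef(\xi_t)$.

To identify the limit, apply (8) to a pair started from $X_0=\xi_0$ and an independent $Y_0\sim\mathcal M$. This is allowed because $\mathbb E_{\mathcal M}\,l\le D\le B$. Then $X_t$ has the law of $\xi_t$, and $Y_t\sim\mathcal M$ for every $t$, so

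$$|\mathbb Ef(\xi_t)-\mathbb E_{\mathcal M}f|\le\sqrt{2C}\,\rho^{t/2}\longrightarrow0. \tag{10}$$

Thus $\mathbb E\,\tilde g_2(\theta)=\mathbb E_{\mathcal M}f$, and (2) and (3) give $\mathbb E\,\tilde g(\theta)=\partial\ell(\theta;v)/\partial\theta$. ∎

**Remark.** Forcing a meeting at time $T_{\max}\ge\max(2,k+1)$ keeps only the terms with $t\le T_{\max}-2$ in (9). The bounds $D_1$ and $D_2$ remain valid. The mean of $\tilde g_2(\theta)$ becomes $\mathbb Ef(\xi_{T_{\max}-1})$, so by (10) the bias has norm at most $\sqrt{2C}\,\rho^{(T_{\max}-1)/2}$.

### A.4 Corollary 1

We choose constant drift functions, as Qiu et al. (2020) do. By continuity and compactness, there are $M\ge1$ and $\delta>0$ such that $|f|^3\le M$ and $p(v|h;\theta)\ge\delta$ for all $v,h,\theta$. Assumption 1 holds with $r=l=D=M$, $c=1$, $\gamma_1=\gamma_2=1/2$, and $L_1=L_2=M/2$. Assumption 2 holds with $q$ uniform, $\varepsilon=\delta|\mathbb V|$, and any sufficiently large $d$.

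For the RBM coupling it remains to check Lemma 1, in the notation of Appendix A.1. The initial test gives the two chains a common visible vector with sub-density $m$. When $s<1$, each rejection loop taken by itself has independent, identically distributed trials, so the two loops have output densities $(a-m)/(1-s)$ and $(a'-m)/(1-s)$. The visible marginals are therefore $a$ and $a'$.

The fresh uniform vector gives each hidden vector its correct conditional law, and it gives equal hidden vectors whenever the visible vectors are equal. Thus Lemma 1 holds, and Appendices A.2 and A.3 apply unchanged. ∎
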